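# Linear Programming Propagation over a Fixed Model Is Efficient Only for Constraint Languages of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference that alternates between convex relaxations and bound propagation over a model that is fixed in advance, but may have arbitrary auxiliary variables and real coefficients. Among finite constraint languages, those of bounded width are decided by one polynomial-size linear program. For every other language we show that there is a $\delta>0$ such that, on $N$ variables, no model with $2^{N^\delta}$ variables and constraints is complete within $2^{N^\delta}$ propagation rounds and search nodes. This holds even when the model contains arbitrary convex constraints on up to $N^\delta$ variables each. As a consequence, monotone circuits with linear programming gates need size $2^{N^{\Omega(1)}}$ to recognize unsolvable systems of equations modulo 2.

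**Keywords:** constraint programming, integer programming, extended formulations, bounded width, monotone circuits

## 1 Introduction

Hybrid solvers pass information back and forth between two kinds of inference. A linear programming (LP) relaxation yields bounds, the bounds shrink domains, and the smaller domains tighten the relaxation.

Sellmann, Mercier, and Leventhal [17] argued that such inference should be perfect on islands of tractability, so that a solver profits from an easy subproblem without having to recognize it. They proposed a lifted formulation for binary constraint problems of bounded tree-width and experimented with LP-based filtering. (Their exactness claim for the support formulation was later corrected [16]; we do not use it.) They asked whether the exponent of their formulation can be lowered, whether its constraints can be generated lazily, and what happens on other islands, such as Horn formulas.

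In this paper, we determine on which finite constraint languages LP-based inference can be perfect at polynomial cost. Some restriction is needed, since linear programming can simulate every polynomial-time algorithm. We require that the model, meaning its auxiliary variables and its pool of constraints, depends only on the language and the number of variables. An instance merely switches constraints on. The solver may then optimize, round, tighten bounds, convexify again, and branch.

We show that the answer is the class of languages of *bounded width*, those that local consistency already solves. All others require cost $2^{N^{\Omega(1)}}$, including tractable ones such as linear equations modulo 2. The reason is that a Sherali-Adams solution [18] of sufficiently high level survives the entire inference process.

For a single relaxation that must compute or approximate an optimum, such comparisons with a hierarchy are known for linear programs [2, 11] and semidefinite programs [12], with exponential bounds in [4, 10]. Thapper and Živný [19] applied [12] to languages without bounded width, and Part [14] used a Sherali-Adams gap in a related monotone setting. The arguments of [2, 11, 12] incur additive errors and therefore need a quantitative gap. Pruning provides none: a relaxation may be infeasible by an arbitrarily small margin, and rounding turns any positive margin into the removal of a value. Hrubeš [9] studies this difficulty. In addition, the feasible region changes with the instance from round to round.

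Margin-free lower bounds are known for monotone real circuits [7, 8] and for monotone span programs [15], by two different methods. Oliveira and Pudlák [13] introduced monotone circuits with LP gates and left superpolynomial lower bounds for them open. We obtain such bounds even when LP gates and monotone real gates are mixed.

Our proof borrows random planting from [2], the removal of small sublevel sets from [7], and a dimension count modeled on the rank method of [15]. The step that joins them is an orthogonal projection. It makes the error exactly zero on violated constraints and proportional to the quantity being estimated everywhere else.

## 2 Constraint Satisfaction

**Definition 1 (Constraint Satisfaction Problem).**

- A *language* $\Gamma$ is a finite set of relations over a finite domain $D$ with $|D|\ge2$. A *constraint* applies a relation of $\Gamma$ to a tuple of variables.
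- An *instance* on $N$ variables is a set of constraints. A *solution* is an assignment $y\in D^N$ that satisfies all of them.
- A *partial solution* assigns values to some of the variables and satisfies all constraints that involve only these variables.

Binary constraint problems are the case of relations of arity at most two.

**Definition 2 (Local Solutions and Width).**

- A *local solution of level $T$* gives, for each set of at most $T$ variables, a probability distribution on its partial solutions, such that these distributions have consistent marginals.
- $\Gamma$ has *bounded width* if, for some $w$ at least the largest arity in $\Gamma$, the following condition implies that an instance is solvable. There is a nonempty family of partial solutions on at most $w$ variables, closed under restriction, in which every member on fewer than $w$ variables extends to any further variable.

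Local solutions are the feasible points of the Sherali-Adams relaxation. Horn clauses of bounded length and 2-SAT have bounded width. Three-coloring and equations modulo 2 with three variables each do not [5]. We use the following result, which is proved in [19] for the stronger Lasserre hierarchy.

**Fact 1 ([19]).** *If $\Gamma$ does not have bounded width, then there is a $c\in(0,1)$ such that, for every large $\nu$, some unsolvable instance on $\nu$ variables has a local solution of level $\lfloor c\nu\rfloor$.*

## 3 The Propagation Formulation

We describe each variable of a model by the value it takes on each assignment. We then grant the solver all valid linear equations and the exact convex hulls of selected small groups of variables.

**Definition 3 (Inference Scheme).** A *scheme* of *size* $R$ and *arity* $b$ on $N$ variables consists of

- at most $R$ functions $h_i:D^N\to\mathbb R$, called *terms*, which include for every possible constraint the indicator that it is satisfied, and
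- at most $R$ sets of at most $b$ terms each, called *scopes*, which include all singletons.

For a vector $\theta$ of lower bounds and a set $Z$ of assignments, we define:

**Relaxation $Q_Z(\theta)$**

$$u\in\operatorname{aff}\{h(y)\mid y\in Z\}\tag{1}$$

$$u_\sigma\in\operatorname{conv}\{h_\sigma(y)\mid y\in Z,\ h_\sigma(y)\ge\theta_\sigma\}\qquad\text{for all scopes }\sigma\tag{2}$$

We write $Q(\theta)$ when $Z=D^N$. Note that $Q_Z(\theta)\subseteq Q(\theta)$.

Given an instance, we set $\theta_i^0=1$ for the indicators of its constraints, and $\theta_i^0=\min h_i$ for all other terms. In round $t=1,\dots,R$, the scheme *refutes* the instance if $Q(\theta^{t-1})$ is empty. Otherwise it updates every bound:

$$\theta_i^t=\min\{u_i\mid u\in Q(\theta^{t-1})\}.$$

Bounds never decrease. If $y$ is a solution, then $h(y)$ stays feasible, so only unsolvable instances are refuted.

Schemes cover the usual ingredients of LP-based inference.

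- *Linear inequalities.* The slack of a valid inequality, of any length, can be made a term. Then (1) and its singleton scope enforce the inequality. If it is valid only in the presence of some constraint, we put the slack and the indicator of that constraint in one scope. This covers the formulations of [17], and also lazy generation from a fixed pool of cuts.
- *LP-filtering.* Take the indicator of $X\ne a$ as a term. Once its bound is positive, (2) forces it to equal one. Upper bounds are lower bounds on negated terms.
- *Local convexification.* Condition (2) implies every convex constraint on a scope that is valid under the current bounds on that scope. This includes bound-dependent linearizations of products and small semidefinite blocks.

Limits on arity, terms, and rounds are all necessary for a lower bound. A single scope containing all constraint indicators refutes every unsolvable instance, and so does level $N$ of Sherali-Adams. With unlimited rounds, it suffices to number the assignments by one term and to pair this term with each constraint indicator. Each round then excludes at least one more assignment.

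## 4 Locally Solvable Constraint Problems

Let $a$ be the largest arity in $\Gamma$, and let $e=\lceil\log_2|D|\rceil$. A *copy* of an instance is obtained by renaming its variables injectively. Our main technical result is the following.

**Theorem 1.** *Let $\mathcal P$ be an instance on $\nu$ variables, and let $n=e\nu$. Let $k\ge ea$, $b\ge1$, and $m\ge n^{14}$ be integers with $T:=1000kb\le\nu$. If $\mathcal P$ has a local solution of level $T$, then every scheme of arity $b$ and size $R\le m^k$ on $N\ge\nu m^e$ variables fails to refute some copy of $\mathcal P$.*

We fix these parameters and a scheme for the rest of the section.

Let $\Omega=\{-1,1\}^{[n]\times[m]}$, with $e$ rows allotted to each variable of $\mathcal P$. Fix an injective encoding of $D$ by $e$ signs and a decoding map $\{-1,1\}^e\to D$ that inverts it. Name $\nu m^e$ of the $N$ variables $X_{v,j}$, where $v\in[\nu]$ and $j\in[m]^e$. A point $\omega\in\Omega$ assigns to $X_{v,j}$ the value decoded from positions $j_1,\dots,j_e$ in the rows of $v$. The remaining variables receive a fixed value. In this way, we view points of $\Omega$ as assignments and terms as functions on $\Omega$.

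A *transversal* $x$ is a set that contains one coordinate from each row. It selects one variable $X_{v,j}$ for each $v$, and hence a copy $\mathcal P_x$. Probabilities over $x$, as well as expectations and norms on $\Omega$, refer to uniform distributions. We write $\chi_S(\omega)=\prod_{p\in S}\omega_p$ and $\hat g(S)=\mathbb E[\chi_Sg]$.

A *restriction* $\rho$ assigns signs to a set $\operatorname{dom}\rho$ of $|\rho|$ coordinates, at most one from each row. It defines a subcube $C_\rho$ with indicator $1_\rho$. We say that $\rho$ is *in* $x$ if $\operatorname{dom}\rho\subseteq x$. There are at most $(2nm+1)^t\le m^{2t}$ restrictions with $|\rho|\le t$.

Encoding the local solution gives consistent distributions on the signs of any $T$ rows. These define a linear functional $\tilde{\mathbb E}$ on multilinear polynomials of degree at most $T$ in one sign per row. On functions of at most $T$ rows it is a true expectation. For $|\rho|\le T$, let $\mu(\rho)=\tilde{\mathbb E}[1_\rho]$, where each coordinate is identified with its row. We call $\rho$ *dead* if $\mu(\rho)=0$, and *alive* otherwise. Extensions of dead restrictions are dead.

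**Definition 4.** A set $Z\subseteq\Omega$ is *$x$-null* if some decision tree of depth at most $6k$, querying only coordinates in $x$, sends every point of $Z$ to a dead leaf.

We will show that, outside a small set of assignments, every bound derived for a typical $\mathcal P_x$ is violated only on an $x$-null set.

The first lemma removes all dependence on the numerical scale of the terms. It is a version of the leverage-reducing reweighting of [3].

**Lemma 1.** *Let $\mathcal U$ be a space of functions on $\Omega$ of dimension at most $r$, and let $Z\subseteq\Omega$ have density at least $\kappa>0$. There is a nonzero $s:\Omega\to[0,1]$, vanishing outside $Z$, such that*

$$\|sf\|_\infty\le K\|sf\|_1\quad\text{for all }f\in\mathcal U,\qquad\text{where }K=2r/\kappa.$$

*Proof.* Let $v_\omega$ be the vector of values of a basis of $\mathcal U$ at $\omega$. For $\lambda>0$, put $G(s)=\lambda I+\mathbb E[s(\omega)^2v_\omega v_\omega^\top]$. Consider all $s:\Omega\to[0,1]$ that vanish outside $Z$ and satisfy

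$$s(\omega)^2v_\omega^\top G(s)^{-1}v_\omega\le K\qquad\text{for all }\omega.\tag{3}$$

This set is compact and contains zero. Choose a member that maximizes $\mathbb E[s]$.

If $\omega\in Z$ and $s(\omega)<1$, then (3) is tight at $\omega$. Otherwise we could increase $s(\omega)$, which can only decrease the left side of (3) at other points. The left side has mean at most $r$, so (3) is tight on a set of density at most $\kappa/2$. Hence $\max s=1$.

Condition (3) is equivalent to $s(\omega)^2v_\omega v_\omega^\top\preceq K\,G(s)$. Let $\lambda\to0$ along a sequence on which $s$ converges. The limit is nonzero and satisfies $\|sf\|_\infty^2\le K\|sf\|_2^2\le K\|sf\|_\infty\|sf\|_1$. $\square$

We call a family of nonempty coordinate sets *sparse* if it has at most $(\sqrt m/4)^j$ members of size $j$, for every $j$.

**Lemma 2.** *Let $\mathcal F$ be a space of dimension at most $b+1$ whose members satisfy $\|g\|_\infty\le m^n\|g\|_1$. There is a sparse family $\mathcal H(\mathcal F)$ such that*

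$$|\hat g(S)|\le(8n)^{-|S|}\|g\|_1\tag{4}$$

*for all $g\in\mathcal F$ and all nonempty $S\notin\mathcal H(\mathcal F)$.*

*Proof.* By Auerbach's lemma, $\mathcal F$ has a basis of functions $g_l$ with $\|g_l\|_1=1$ in which the coefficients of every $g$ have absolute value at most $\|g\|_1$. Put $\tau=1/(8n(b+1))$. Let $\mathcal H(\mathcal F)$ consist of the nonempty $S$ with $|\hat g_l(S)|>\tau^{|S|}$ for some $l$. Then (4) holds.

With $q=n\log_2m$, the hypercontractive inequality [1] gives

$$\sum_S(q-1)^{-|S|}\hat g_l(S)^2\le\|g_l\|_{q/(q-1)}^2\le\|g_l\|_\infty^{2/q}\le4.$$

So the number of members of size $j$ is at most

$$4(b+1)q^j\tau^{-2j}\le\big(256(b+1)^3n^3\log_2m\big)^j\le(\sqrt m/4)^j.$$

The last step uses $b+1\le n/500$, $n\ge1000$, and $m\ge n^{14}$. $\square$

Suppose that every restriction $\rho$ has been given a sparse family $\mathcal H_\rho$, independently of $x$. For a restriction $\rho_0$ in $x$, we *grow a tree* from $\rho_0$ as follows. If some member of $\mathcal H_\rho$ lies in $x\setminus\operatorname{dom}\rho$, then node $\rho$ branches on all coordinates of the first such member. Otherwise $\rho$ is a leaf.

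**Lemma 3.** *Conditioned on $\rho_0$ being in $x$, the probability that some leaf fixes more than $t$ further coordinates is at most $m^{-t/2}$.*

*Proof.* A possible path with $j$ further coordinates is described by the sizes of the successive sets, the sets themselves, and the signs. There are at most $2^j(\sqrt m/4)^j2^j=m^{j/2}$ descriptions. Each lies in $x$ with probability at most $m^{-j}$. Finally, $\sum_{j>t}m^{-j/2}\le m^{-t/2}$. $\square$

The next lemma is the projection step. A small change of the uniform density makes all high-degree coefficients inside $x$ vanish exactly.

**Lemma 4.** *Let $\mathcal G$ be a space of functions on $\Omega$ of dimension at most $r$. There are functions $\psi_x$ with $\mathbb E_x\|\psi_x-1\|_2^2\le r(n/m)^T$ and*

$$\mathbb E[\psi_x\chi_Sg]=0\qquad\text{for all }g\in\mathcal G\text{ and all }S\subseteq x\text{ with }|S|>T.\tag{5}$$

*Proof.* Let $\mathcal W$ be the span of all $\chi_Ag$, where $g\in\mathcal G$ and $A$ contains at most one coordinate per row and misses more than $T$ rows. Then

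$$\dim\mathcal W\le r\sum_{j>T}\binom nj m^{n-j}\le r\,m^n(n/m)^T.$$

Let $\Pi$ be the orthogonal projection onto $\mathcal W$, and set $\psi_x=1-\chi_x\cdot\Pi\chi_x$. The $m^n$ functions $\chi_x$ are orthonormal, so

$$\sum_x\|\psi_x-1\|_2^2=\sum_x\|\Pi\chi_x\|_2^2\le\dim\mathcal W.$$

For $S$ and $g$ as in (5), we have $\chi_{x\setminus S}\,g\in\mathcal W$. Therefore $\mathbb E[\psi_x\chi_Sg]=\langle\chi_x-\Pi\chi_x,\ \chi_{x\setminus S}\,g\rangle=0$. $\square$

We can now construct feasible points. From here on, let $\kappa=m^{-15k}$.

**Lemma 5.** *For every $Z\subseteq\Omega$ of density at least $\kappa$, there are a sparse family $\mathcal H_Z$ and a set $B_Z$ of transversals, of probability at most $2m^{-16k}$, such that $Q_Z(\theta)\ne\emptyset$ whenever some $x\notin B_Z$ satisfies the following:*

- *(a) $Z\subseteq C_{\rho_0}$ for an alive restriction $\rho_0$ in $x$ with $|\rho_0|\le6k$,*
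- *(b) no member of $\mathcal H_Z$ lies in $x\setminus\operatorname{dom}\rho_0$, and*
- *(c) $Z\cap\{h_i<\theta_i\}$ is $x$-null for every term $h_i$.*

*Proof.* For each scope $\sigma$, let $\mathcal A_\sigma$ be the span of the constant function and the terms in $\sigma$. Let $\mathcal U$ be the sum of the spaces $1_\rho\mathcal A_\sigma$ over all $\sigma$ and all $\rho$ with $|\rho|\le60kb$. Its dimension is at most $r:=m^{122kb}$. Lemma 1 provides a function $s$ with $K\le m^{138kb}\le m^n$.

Apply Lemma 4 to $\mathcal G=s\,\mathcal U$. Using Lemma 2, put $\mathcal H_Z=\mathcal H(\mathbb Rs)$, and put $\mathcal H_{\sigma,\rho}=\mathcal H(s1_\rho\mathcal A_\sigma)$ for $|\rho|\le60kb$. For larger $\rho$, let $\mathcal H_{\sigma,\rho}$ be empty.

*The exceptional set.* We place $x$ in $B_Z$ in two cases. The first is that

$$\|\psi_x-1\|_2>\eta:=\frac1{4K(n+1)^T}.$$

By Markov's inequality, this has probability at most

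$$16rK^2\big(n(n+1)^2/m\big)^T\le m^{399kb-T/2}\le m^{-16k}.$$

The second is that, for some scope $\sigma$ and some $\rho$ in $x$ with $|\rho|\le12kb$, the tree grown from $\rho$ with the families $\mathcal H_{\sigma,\cdot}$ fixes more than $48kb$ further coordinates. Each $x$ contains at most $(2n+1)^{12kb}\le m^{6kb}$ such restrictions. By Lemma 3, this case has probability at most $m^{k+6kb-24kb}\le m^{-16k}$.

*The functional.* Let $x\notin B_Z$ satisfy (a)–(c). For $g\in\mathcal G$, write $c_S=\mathbb E[\psi_x\chi_Sg]$ and define

$$\ell(g)=\tilde{\mathbb E}\Big[\sum_{S\subseteq x}c_S\chi_S\Big].$$

By (5), the polynomial has degree at most $T$. So $\ell$ is a well-defined linear functional on $\mathcal G$.

Suppose that $g$ vanishes outside $C_\rho$, where $\rho$ is in $x$ and $|\rho|\le60kb$. Then $c_{S\cup A}=\chi_A(\rho)c_S$ for $A\subseteq\operatorname{dom}\rho$ and $S\subseteq x\setminus\operatorname{dom}\rho$. In particular, (5) gives $c_S=0$ when $|S|+|\rho|>T$. Summing over $A$ yields

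$$\ell(g)=2^{|\rho|}\sum_{S\subseteq x\setminus\operatorname{dom}\rho,\ |S|\le T-|\rho|}c_S\,\tilde{\mathbb E}[1_\rho\chi_S].\tag{6}$$

Each $1_\rho\chi_S$ in (6) depends on at most $T$ rows, so $|\tilde{\mathbb E}[1_\rho\chi_S]|\le\mu(\rho)$. Hence

$$\ell(g)=0\qquad\text{if }\rho\text{ is dead}.\tag{7}$$

For an alive $\rho$, suppose in addition that $g\ge0$ and that (4) holds for all nonempty $S\subseteq x\setminus\operatorname{dom}\rho$. Then $\hat g(\emptyset)=\|g\|_1$. The values $|\hat g(S)|$ for these nonempty sets sum to at most $((1+\frac1{8n})^n-1)\|g\|_1\le\|g\|_1/4$. Moreover,

$$|c_S-\hat g(S)|\le\eta\|g\|_2\le\eta K\|g\|_1.$$

There are at most $(n+1)^T$ sets in (6), so these errors also sum to at most $\|g\|_1/4$. Thus

$$\ell(g)\ge2^{|\rho|-1}\mu(\rho)\|g\|_1.\tag{8}$$

*The feasible point.* By (a) and (b), inequality (8) applies to $g=s$ and $\rho=\rho_0$. So $\ell(s)>0$, and we can define

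$$u_i=\ell(sh_i)/\ell(s).$$

If an affine combination $f$ of the terms vanishes on $Z$, then $sf=0$. Hence $u$ satisfies (1).

For (2), fix a scope $\sigma$. By separation, it suffices to prove $\ell(sf)\ge0$ for each $f\in\mathcal A_\sigma$ that is nonnegative on $\{\omega\in Z\mid h_\sigma(\omega)\ge\theta_\sigma\}$.

Starting from $\rho_0$, run the trees that (c) provides for the terms in $\sigma$, one after the other. This partitions $C_{\rho_0}$ by restrictions in $x$ of size at most $6k(b+1)\le12kb$. Every point of $Z$ that violates a bound in $\sigma$ lies in a dead one. From each of these restrictions, grow a tree with the families $\mathcal H_{\sigma,\cdot}$. Since $x\notin B_Z$, all leaves $\rho$ have size at most $60kb$.

Now $sf=\sum_\rho s1_\rho f$, where $\rho$ ranges over the leaves, and each summand lies in $\mathcal G$. Dead leaves contribute zero to $\ell(sf)$ by (7). At an alive leaf, the summand is nonnegative, and the stopping rule guarantees (4). Its contribution is therefore nonnegative by (8). $\square$

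Note that $\mathcal H_Z$ and $B_Z$ do not depend on $\theta$. This is what allows the bounds to be arbitrary real numbers that depend on the instance.

*Proof of Theorem 1.* We construct sets $\Omega=\Omega_0\supseteq\Omega_1\supseteq\dots\supseteq\Omega_R$ independently of $x$. For each round $t$, term $h_i$, and restriction $\rho$ with $|\rho|\le6k$, define $Z_{t,i,\rho}$ as follows.

- If $\Omega_{t-1}\cap C_\rho$ has at least $\lceil\kappa|\Omega|\rceil$ points, take that many of them with the smallest values of $h_i$. We call such a set *full*.
- Otherwise, take all of $\Omega_{t-1}\cap C_\rho$.

We obtain $\Omega_t$ by removing all sets $Z_{t,i,\rho}$ from $\Omega_{t-1}$. Altogether, there are at most $R^2m^{12k}\le m^{14k}$ such sets, each of density at most $2\kappa$. So $\Omega_R$ has density at least $1/2$.

For each pair $(t,i)$, grow a tree from the empty restriction. At node $\rho$, use the family of Lemma 5 for $Z_{t,i,\rho}$ if this set is defined and full, and the empty family otherwise. We choose $x$ such that

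- $x\notin B_Z$ for $Z=\Omega_R$ and for every full $Z=Z_{t,i,\rho}$,
- each of the trees $(t,i)$ fixes at most $6k$ coordinates on every path, and
- $x$ contains no member of $\mathcal H_{\Omega_R}$.

By Lemmas 3 and 5, a random $x$ fails with probability at most

$$2(m^{14k}+1)m^{-16k}+m^{2k}m^{-3k}+m^{-1/2}<1.$$

Run the scheme on $\mathcal P_x$. We show by induction on $t\le R$ that $\theta^t$ is defined and that

$$\Omega_t\cap\{h_i<\theta_i^t\}\text{ is }x\text{-null for all }i.\tag{9}$$

Whenever (9) holds, Lemma 5 with $Z=\Omega_R$ and the empty restriction gives $Q(\theta^t)\ne\emptyset$. So the next bounds are defined, and the induction proves the theorem.

For $t=0$, only the bounds on the constraints of $\mathcal P_x$ can be violated. Each of these constraints is decided by at most $ea\le k$ coordinates of $x$. The local solution gives probability zero to the violating outcomes.

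For the step from $t-1$ to $t$, we show that the tree $(t,i)$ witnesses (9). Let $\rho$ be an alive leaf, and let $Z=Z_{t,i,\rho}$. If $Z$ is not full, then $\Omega_t\cap C_\rho$ is empty. If $Z$ is full, then Lemma 5 applies with $\rho_0=\rho$ and $\theta=\theta^{t-1}$. Here (b) holds because $\rho$ is a leaf, and (c) holds by induction. We obtain a point $u\in Q_Z(\theta^{t-1})\subseteq Q(\theta^{t-1})$. For every $\omega\in\Omega_t\cap C_\rho$, it follows that

$$\theta_i^t\le u_i\le\max_Zh_i\le h_i(\omega).$$

The second inequality comes from the singleton scope, and the third from the choice of $Z$. So no point of $\Omega_t$ that violates the new bound reaches an alive leaf. $\square$

## 5 Islands of Tractability

We first add search. A *search tree* for a scheme of size $R$ runs up to $R$ rounds at each node, starting from the final bounds of its parent. At a node that is not refuted, it picks two 0/1-valued terms $g$ and $1-g$ and creates two children. Each child raises the bound on one of the two terms to 1. All leaves must be refuted. The branching choices may depend on the instance in any way.

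**Lemma 6.** *Given a scheme of size $R$ and arity $b$ and an integer $L\ge1$, there is a scheme of size $(R+1)^{\lfloor\log_2L\rfloor+3}$ and arity $b+1$ that refutes every instance with a search tree of at most $L$ nodes.*

*Proof.* Let $p=\lfloor\log_2L\rfloor$, and let $M\ge1$ be an upper bound on all terms. For each set $\alpha$ of at most $p$ terms with values in $\{0,1\}$, introduce the terms

$$o_\alpha=1-\prod_{g\in\alpha}g\qquad\text{and}\qquad h_i^\alpha=(1-o_\alpha)h_i+Mo_\alpha.$$

Besides the singletons, use the scopes $\{o_\alpha\}\cup\{h_i^\alpha\mid h_i\in\sigma\}$ for each old scope $\sigma$. Also use $\{h_i^\alpha,h_i^{\alpha\cup\{g\}}\}$ and $\{o_{\alpha\cup\{g\}},(1-g)^\alpha\}$ wherever these terms exist.

Assume that the new bound on each $h_i^\alpha$ is at least $\theta_i$. Let $u$ be feasible for the new relaxation, and put $\lambda=1-u(o_\alpha)$. If $\lambda=0$, then $u(h_i^\alpha)=M$. If $\lambda>0$, then the vector with entries

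$$u_i'=\big(u(h_i^\alpha)-(1-\lambda)M\big)/\lambda$$

lies in the old $Q(\theta)$. For (1), multiply each affine identity by $1-o_\alpha$. For (2), condition each convex combination on $o_\alpha=0$. Since $u(h_i^\alpha)\ge u_i'$, one new round reproduces one old round on the terms $h_i^\alpha$. If the old $Q(\theta)$ is empty, then $\lambda=0$ for all $u$, and the bound on $o_\alpha$ becomes 1. For $\alpha=\emptyset$, this means that the new relaxation is empty.

Now follow a search tree, starting with $\alpha=\emptyset$. At a branching, let $g=1$ be the branch with the smaller subtree, and process it first under $\alpha\cup\{g\}$. It inherits the current bounds in one round, because $h_i^{\alpha\cup\{g\}}\ge h_i^\alpha$. Its branching bound holds because $g^{\alpha\cup\{g\}}\ge1$. Once this subtree is refuted, one more round raises the bound on $(1-g)^\alpha$ to 1. We then process the larger subtree under $\alpha$.

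The set $\alpha$ grows only when the number of nodes at least halves, so $|\alpha|\le p$ throughout. We use at most $L(R+1)$ rounds, $(R+1)^{p+1}$ terms, and $(R+1)^p(R^2+3R+1)$ scopes. $\square$

This leads to the classification.

**Theorem 2.** *Let $\Gamma$ be a finite constraint language over a finite domain.*

- *(a) If $\Gamma$ has bounded width, then a scheme of arity one and size polynomial in $N$ refutes every unsolvable instance on $N$ variables in its first round.*
- *(b) Otherwise, there is a $\delta>0$ such that the following holds for all large $N$. For every scheme of arity at most $N^\delta$ and size at most $2^{N^\delta}$, some unsolvable instance on $N$ variables has no search tree with at most $2^{N^\delta}$ nodes.*

*Proof.* (a) Let $w$ be as in Definition 2. Use the constraint indicators and the indicators of all assignments to at most $w$ variables. By (1) and the singleton scopes, a point of $Q(\theta^0)$ gives a local solution of level $w$. The partial solutions of positive probability form a family as in Definition 2, so the instance is solvable.

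(b) Take the largest $\nu$ with $\nu m^e\le N$, where $m=(e\nu)^{14}$. Then $\nu=\Theta(N^{1/(14e+1)})$. Apply Theorem 1 to the instance from Fact 1, with $k=b=\lfloor\sqrt{c\nu/1000}\rfloor$. It follows that no scheme of arity $k$ and size $2^k$ refutes all unsolvable instances.

If (b) failed, Lemma 6 would give a scheme that refutes them all, with arity at most $N^\delta+1$ and size $2^{O(N^{2\delta})}$. For $\delta<1/(56e+4)$ and large $N$, this is a contradiction. $\square$

Horn formulas with at most three literals per clause fall under (a), although their solution polytopes need not have small descriptions. Indeed, the equations $Y_{ij}=X_i\wedge X_j$ form a Horn formula whose solutions span the correlation polytope, which has no polynomial-size extended formulation [6]. So perfect pruning is a weaker requirement than a compact convex hull. Part (b) rules out even this weaker requirement.

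Theorem 1 also bears on the exponent of the formulation in [17]. Take three-coloring as an example of a binary language without bounded width. Neither filtering nor lazy generation from a fixed pool permits a model whose exponent is sublinear in the tree-width.

**Corollary 1.** *If $\Gamma$ does not have bounded width, then there is a $\gamma>0$ with the following property. Fix $b$, let $w$ be large in terms of $b$, and let $N$ be large in terms of $w$. Every scheme of arity $b$ that refutes all unsolvable instances of tree-width at most $w$ has size at least $N^{\gamma w/b}$.*

*Proof.* Use Fact 1 and Theorem 1 with $\nu=w$, $k=\lfloor cw/(1000b)\rfloor$, and $m=\lfloor(N/w)^{1/e}\rfloor$. Each copy constrains at most $w$ variables and thus has tree-width at most $w$. $\square$

## 6 Monotone Circuits with Linear Programming Gates

We consider circuits with real values on their wires and two kinds of gates. The first kind computes an arbitrary nondecreasing function of its inputs. The second kind, from [13], computes

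$$g(v)=\max\{(f+Fv)^\top\xi\mid A\xi\le d+Bv,\ \xi\ge0\},$$

where all data are real and the matrices $B$ and $F$ are nonnegative. By duality, this includes the corresponding minimization gates. We assume that all optima are finite on Boolean inputs to the circuit. The size of a circuit counts its gates, its wires, and the rows and columns of its linear programs.

The input is the 0/1 vector that indicates which constraints are present. The circuit *recognizes unsolvability* if its output is positive exactly on the unsolvable instances.

**Theorem 3.** *If $\Gamma$ does not have bounded width, then there is an $\varepsilon>0$ such that the following holds for large $N$. Every circuit that recognizes unsolvability on $N$ variables, and whose gates of the first kind have fan-in at most $N^\varepsilon$, has size more than $2^{N^\varepsilon}$.*

*Proof.* We turn a circuit into a scheme. For an assignment $y$, let $\mathcal I_y$ be the solvable instance consisting of all constraints that $y$ satisfies. For each gate, introduce a term whose value at $y$ is the value of the gate on $\mathcal I_y$. The inputs become the constraint indicators. A gate of the first kind forms a scope together with its inputs.

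For an LP gate with inputs $v$, choose an optimal dual solution $\pi(y)$ for each $y$. Add as terms its entries $\pi_j\ge0$, the dual slacks $A^\top\pi-f-Fv\ge0$, and the products $p_{ji}=\pi_jv_i$. Add the scopes $\{\pi_j,v_i,p_{ji}\}$.

Fix an instance, and mark the values of the gates on it with a star. We claim that, unless the scheme has already refuted the instance, the bound on a gate $g$ of depth $t$ is at least $g^*$ after $t$ rounds. For inputs this holds initially. For gates of the first kind it follows by induction from (2) and monotonicity.

For an LP gate, take a point of the current relaxation and denote its coordinates by the names of the terms. By induction and (2), it satisfies $v\ge v^*$ and $p_{ji}\ge v_i^*\pi_j$. Let $\xi^*$ be an optimal primal solution for $v^*$. Strong duality and (1) give the first equation in

$$g=\pi^\top d+\sum_{j,i}B_{ji}p_{ji}\ \ge\ \pi^\top(d+Bv^*)\ \ge\ \pi^\top A\xi^*\ \ge\ (f+Fv)^\top\xi^*\ \ge\ g^*.$$

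This proves the claim.

The output term is nonpositive on all assignments. On an unsolvable instance its bound becomes positive, so the next relaxation is empty. A circuit of size $s$ therefore yields a scheme of size $O(s^2)+N^{O(1)}$ and arity at most $N^\varepsilon+3$ that refutes all unsolvable instances. Theorem 2(b) completes the proof for any $\varepsilon<\delta$. $\square$

For equations modulo 2, the function in Theorem 3 is monotone and computable in polynomial time.

## 7 Summary and Future Work

Among finite constraint languages, bounded width marks the limit of polynomial-cost LP-based inference over a fixed model. Auxiliary variables, unlimited precision, repeated filtering, exact local convex hulls, and branching on 0/1 variables do not move this limit.

Two restrictions remain. First, our schemes contain semidefinite blocks only up to dimension $N^{\Omega(1)}$, with a small exponent. Does Theorem 1 extend to blocks of any polynomial size, with Lasserre solutions in place of local solutions? Second, the auxiliary variables and the pool of cuts are chosen before the instance is known. Gaussian elimination escapes the lower bound by creating sums of variables that depend on the instance. It would be interesting to learn which further languages become accessible when a solver may create new variables or cuts in a controlled way.
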